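# Near-Optimal Electricity Distribution using $k$-times Bin Packing, with $k$ Independent of the Number of Households

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-times bin packing ($k$BP), every item must be placed in $k$ different bins. Baghel, Ravsky and Segal-Halevi introduced the problem as a way to share a limited electricity supply among $n$ households. They proved that some $k\le a(n)=n^{(1/2+o(1))n}$ attains the egalitarian connection time $r$.

We show that the dependence on $n$ disappears once a small relative loss is allowed. For every instance and every $k$, an optimal $k$-times packing attains connection time $(1-O(1/k))\,r$, with an absolute implied constant. Thus $k=O(1/\varepsilon)$ gives a $1-\varepsilon$ fraction of the optimum. This order is best possible whenever $n\ge 2\log_2(1/\varepsilon)$. The result follows from an additive bound: $k/r+O(\log^2(V+2))$ bins suffice, where $V$ is the ratio of total demand to supply.

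We also prove that the asymptotic approximation ratio of First-Fit for $k$BP tends to $4/3$ as $k\to\infty$, and we refute the conjectured ratio $1.375$ for $k=2$.

**Keywords:** bin packing · fair division · electricity distribution · egalitarian welfare · LP rounding · First-Fit

## 1 Introduction

When a power station cannot serve all its households at once, they must take turns. The station has supply $S$, and household $i$ has demand $D[i]\le S$. A set of households can be connected together if its total demand is at most $S$. The *egalitarian connection time* $r$ is the largest fraction of time for which every household can be connected.

Baghel, Ravsky and Segal-Halevi [2] obtain schedules from *$k$-times bin packing*. If the demands are packed into $q$ bins of capacity $S$, each demand into $k$ different bins, then serving the bins in turn connects everyone for $k/q$ of the time. The least possible $q$ is denoted by $OPT(D_k)$. For example, with demands $1,1,1,2,2$ and supply $4$, ordinary bin packing gives time $1/2$, while $k=4$ gives the optimum $4/7$.

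### 1.1 How large should $k$ be?

The main theorem of [2, Section 4] states that $k/OPT(D_k)=r$ for some $k\le a(n)$. Here $a(n)=n^{(1/2+o(1))n}$ is the largest determinant of an $n\times n$ binary matrix. The theorem gives no guarantee for a prescribed $k$, and $k/OPT(D_k)$ is not monotone in $k$.

Our main result (**Section 4**) applies to every $k$. With $V=\sum_i D[i]/S$, we prove
$$\frac kr\ \le\ OPT(D_k)\ \le\ \frac kr+O\big(\log^2(V+2)\big).$$
The error term involves neither $k$ nor $n$. For instance, if the total demand is at most ten times the supply, the error is a constant number of bins.

Consequently, for an absolute constant $c$, *every* $k\ge c/\varepsilon$ gives connection time at least $(1-\varepsilon)r$ on *every* instance. We prove a matching lower bound $\Omega(1/\varepsilon)$ using only $O(\log(1/\varepsilon))$ households.

We do not lower the bound $a(n)$ for exact optimality. Our lower bound shows that exact optimality can require $k$ exponential in $n$, so some loss must be accepted to make $k$ small.

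### 1.2 Algorithms for $k$BP

*Fast algorithms (**Section 5**).* The algorithm $FFk$ runs First-Fit on $k$ consecutive copies of the input. Let $R_k$ be its asymptotic ratio for fixed $k$. It is shown in [2] that $R_k\le 3/2+1/(5k)$, and a ratio of $1.375$ is conjectured for $k>1$. We prove
$$\max\Big\{\frac43,\ \frac54+\frac1{3k}\Big\}\ \le\ R_k\ \le\ \frac43+O(k^{-1/2}).$$
Hence $R_k\to4/3$, and $R_2\ge17/12>1.375$. Our upper bound improves on that of [2] only for large $k$.

*Additive approximation (**Section 6**).* The main proof is constructive. It finds a packing with $OPT(D_k)+O(\log^2(OPT(D)+2))$ bins in time polynomial in $k$ and the input size, with real arithmetic at unit cost. This removes the factor $k$ from the additive term $O(k\log^2OPT(D))$ in [2].

## 2 Related Literature

*Choice of $k$.* The closest work is [2], which also shows that exact optimality may need $k\ge n-1$. Two standard arguments give approximate bounds that depend on $n$. Rounding up a basic LP solution gives $k=O(n/\varepsilon)$, and sampling as in Lipton and Young [13] gives $k=O(\varepsilon^{-2}\log n)$. Fair lotteries over knapsack solutions, with unrestricted probabilities, are studied in [8].

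*Additive bounds.* For $k=1$, the number $1/r$ is the value of the configuration LP. Karmarkar and Karp [11] bounded its additive gap by $O(\log^2OPT)$, and Hoberg and Rothvoss [9] by $O(\log OPT)$. The latter bound is stronger than ours for $k=1$.

The gap was recently shown to be unbounded [15, 3]. Ripatti [16] obtained a gap of order $\sqrt{\log n/\log\log n}$ with $V=\Theta(n)$. Some dependence on $V$ in our bound is therefore necessary.

*Bin packing with constraints.* The problem $k$BP is a special case of bin packing with a partition matroid. For that problem, Doron-Arad, Kulik and Shachnai [4] achieve additive error $O(OPT/(\ln\ln OPT)^{1/17})$. On $D_k$, this error grows almost linearly in $k$.

*First-Fit.* The ratio for $k=1$ is $1.7$; see [5]. Baghel [1] analyzes special cases of First-Fit Decreasing for $k$BP. Like [2, 5], we use weight functions.

*Rounding techniques.* We borrow several ideas:

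- repeated halving of the support, from [11];
- control of prefix sums by discrepancy, from [6, 9];
- cutting a sorted fractional solution into unit slots, from [18];
- reserving room for small items that are packed fractionally later, from [7, 4].

Lemma 4.1 is the usual Gale–Ryser exchange [17]. The main new ingredient is Lemma 4.5, which shows that the loss of reserved room stays bounded however many halving stages there are.

## 3 Definitions and Notation

### 3.1 Electricity division

Put $d_i=D[i]/S\in(0,1]$ and $[p]=\{1,\dots,p\}$. For a vector $f$ and a set $Q$, write $f(Q)=\sum_{i\in Q}f_i$. Thus $V=d([n])$. We put $W=\lceil V\rceil+1$, and $\log$ has base 2.

A *configuration* is a possibly empty set $H\subseteq[n]$ with $d(H)\le1$. Its *room* is $\rho(H)=1-d(H)$. A *schedule* is a probability distribution on configurations. The number $r$ is the largest value such that some schedule contains every item with probability at least $r$. Clearly $1/n\le r\le1$.

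Averaging over an optimal schedule gives, for every $w\ge0$,
$$w([n])\le\frac1r\max_H w(H).\tag{1}$$
In particular, $V\le1/r$.

### 3.2 $k$-times bin packing

A *$k$-times packing* is a list of configurations, called bins, in which each item occurs exactly $k$ times. A *fractional $k$-cover* gives nonnegative weights to configurations so that each item lies in configurations of total weight at least $k$. Scaling shows that the least total weight of such a cover is $k/r$. Hence $OPT(D_k)\ge k/r$.

All implied constants in this paper are absolute.

## 4 On near-optimal $k$ for $k$-times bin packing

### 4.1 Upper bound

Number the items so that $d_1\ge\dots\ge d_n$. The *$p$-th prefix count* of a list of configurations is the sum of $|H\cap[p]|$ over the list. The first two lemmas show that it is enough to control these counts.

**Lemma 4.1.** *If a list of $q$ configurations has $p$-th prefix count at least $kp$ for every $p\in[n]$, then $OPT(D_k)\le q$.*

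*Proof.* Let $j$ be the first item occurring fewer than $k$ times. By the hypothesis for $p=j$, some $i<j$ occurs more than $k$ times. So some bin contains $i$ but not $j$. Replace $i$ by $j$ there; the load does not increase.

Only the prefixes with $i\le p<j$ lose a unit. They had a surplus, because no item before $j$ was short. Thus the hypothesis persists and the total shortage decreases. When no item is short, delete the surplus copies. ∎

A *fractional bin* is a vector $f\in[0,1]^n$ with $d\cdot f\le1$. For $z\in\mathbb R^n_{\ge0}$, define
$$\operatorname{cost}(z)=\max_i z_i+d\cdot z.$$
This function is subadditive, and the all-ones vector has cost at most $W$.

**Lemma 4.2.**

*(a) For each fractional bin $f$, some configuration $C$ satisfies $|C\cap[p]|=\lfloor f([p])\rfloor$ for all $p$.*

*(b) For each $z\ge0$, some list of $2\lceil\operatorname{cost}(z)\rceil$ configurations has $p$-th prefix count at least $z([p])$ for all $p$.*

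*Proof.* (a) Let $C$ consist of the indices at which $\lfloor f([p])\rfloor$ increases. Each increase is by one. With $d_{n+1}=0$,
$$d(C)=\sum_p(d_p-d_{p+1})\lfloor f([p])\rfloor\le d\cdot f\le1.$$

(b) Assume $z\ne0$, put $s=\lceil\operatorname{cost}(z)\rceil$, and apply (a) to $z/s$. Take $s$ copies of the resulting configuration and $s$ copies of $\{1\}$. ∎

We use the partial coloring theorem of Lovett and Meka [14], in the deterministic form of Levy, Ramadas and Rothvoss.

**Lemma 4.3** ([12, Theorem 1])**.** *Let $v_1,\dots,v_m\in\mathbb R^q$ and $\theta^0\in[-1,1]^q$. Let $\lambda_1,\dots,\lambda_m\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le q/32$. One can find in polynomial time a point $\theta\in[-1,1]^q$ with at least $q/2$ coordinates in $\{-1,1\}$ such that*
$$\langle v_j,\theta-\theta^0\rangle\le c_0\lambda_j\|v_j\|_2\quad\text{for all }j,$$
*where $c_0$ is an absolute constant.*

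A *slot* is a probability distribution on configurations; it represents one undecided bin. Its *entries* are the configurations of positive probability. A slot is *mixed* if it has at least two entries. For a family of slots, put
$$P(p)=\sum_{\text{slots}}\mathbb E\,|H\cap[p]|,\qquad F(y)=\sum_{\text{slots}}\mathbb E\,\min\{\rho(H),y\}.$$

**Lemma 4.4.** *Let $l\ge10$, $t\in[n]$ and $h\ge1+\ln t$. Consider slots with at most $2^{l+1}$ entries in total, all contained in $[t]$. Let $Y$ be a set of at most $2^l/1000$ positive numbers. The probabilities within the slots can be changed, without adding entries to any slot, so that:*

*(a) the mixed slots have at most $2^{l-1}$ entries in total;*

*(b) $F(y)$ is unchanged for all $y\in Y$;*

*(c) every $P(p)$ decreases by at most $z([p])$, for a vector $z\ge0$ with*
$$\operatorname{cost}(z)=O\big(\min\{h,\ Wh^{3/2}2^{-l/2}\}\big).$$

*Proof.* We choose a few prefixes to preserve exactly, and then apply partial coloring.

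**Choosing the prefixes.** Put $Z_0=0$, and for $i\in[t]$ let
$$Z_i=\min\{Z_{i-1}+h,\ 1/d_i\},\qquad \zeta_i=Z_i-Z_{i-1}\in[0,h].$$
Set $\zeta_i=0$ for $i>t$. Since $Z_1\ge1$ and $Z_t\le th$,
$$\sum_{i\le t}\zeta_i/Z_i\le1+\ln(Z_t/Z_1)\le2h.$$
As $d_i\le1/Z_i$, this gives $\operatorname{cost}(\zeta)\le3h$.

For each $i\le t$, either $1/Z_i=d_i$ or $\zeta_i=h$. Hence every entry $H$ satisfies
$$\sum_{i\in H}\frac1{Z_i}\le d(H)+\frac1h\sum_{i\le t}\frac{\zeta_i}{Z_i}\le3.$$

Let $\nu_i$ be the number of entries that initially contain $i$, and put
$$\sigma_i=\frac{\nu_i}{6Z_i}+\frac{2^l}{hi}.$$
Then $\sigma([t])\le2^{l+1}$. *Mark* each $p\in[t]$ at which $\lfloor\sigma([p])/2000\rfloor$ increases. There are at most $2^l/1000$ marks.

For $p\in[t]$, let $p'$ be the last mark not exceeding $p$, or $0$ if there is none. Then $\sum_{p'<i\le p}\sigma_i<2000$, so
$$\sum_{p'<i\le p}\nu_i\le12000\,Z_p,\qquad p-p'\le2000\,h\,2^{-l}p.\tag{2}$$

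**Partial coloring.** While (a) fails, perform the following round. Pair up the entries within each mixed slot, leaving at most one unpaired. The number $q$ of pairs satisfies $2^l/6\le q\le2^l$. For a pair of total probability $\mu$, write its two probabilities as $\mu(1\pm\theta_j)/2$. Every $P(p)$ and $F(y)$ is then an affine function of $\theta\in[-1,1]^q$.

Apply Lemma 4.3 with the following constraints:

- For each $F(y)$ with $y\in Y$, and each $P(p)$ with $p$ marked, take the gradient and its negative, with $\lambda=0$.
- For each $p\in[t]$, take the negative gradient of $P(p)-P(p')$, with $\lambda=4\sqrt h$.

The hypothesis holds because
$$4\cdot2^l/1000+te^{-h}\le2^l/250+1\le2^l/192\le q/32.$$
Each round removes at least $q/2\ge2^l/12$ entries. So after at most 24 rounds (a) holds. Moreover, (b) holds and all marked prefixes are unchanged.

**The error.** Since $P(p')$ is unchanged, the first inequality in (2) shows that $P(p)$ decreases in total by at most $12000Z_p$.

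On the other hand, the gradient of $P(p)-P(p')$ has length at most $2^{l/2}(p-p')$. By Lemma 4.3 and the second inequality in (2), the decrease is also $O(h^{3/2}2^{-l/2}p)$.

For $p>t$ we have $P(p)=P(t)$. Thus we may take for $z$ either $12000\zeta$ or an $O(h^{3/2}2^{-l/2})$ multiple of the all-ones vector. The cheaper choice proves (c). ∎

**Parameters.** Put $t_l=4^lW$, and read $[t_l]$ as $[n]$ when $t_l>n$. Stage $l$ of our procedure will keep only the items of $[t_l]$ explicitly. Let $\delta_l$ be the largest size outside $[t_l]$, or $0$ if no item lies outside.

Let $l_0\ge10$ be the least integer such that
$$l^3(4l+\log W+1)\le2^l/1000\quad\text{for all }l\ge l_0.$$
This inequality holds once $l$ exceeds both an absolute constant and $2\log\log W$. Hence $2^{l_0}=O(\log^2W)$.

Call $u\in\{1,\frac12,\frac14,\dots\}$ *critical for $j$* if $\delta_j\le u<16^jW\delta_j$. At most $4j+\log W+1$ numbers are critical for $j$. Therefore, for $l\ge l_0$, the set
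$$Y_l=\{\,iu/l^2:\ i\in[l^2],\ u\text{ is critical for some }j\text{ with }l_0\le j\le l\,\}$$
has at most $2^l/1000$ elements. Stages run in decreasing order of $l$, so $Y_l$ looks ahead to the item sizes of all future stages.

**The rounding procedure.** The procedure maintains a weighted family of configurations, called the *pool*. Initially, the pool is a fractional $k$-cover of integer total weight $N$. Choose the least $L\ge l_0$ such that $2^L$ is at least $n$, at least $N$, and at least the support size of the pool. For $l=L,L-1,\dots,l_0$, do the following.

1. *Truncate.* For each item $i$ with $t_l<i\le t_{l+1}$, let $\beta_i$ be the weight of the pool configurations containing $i$. Then replace every pool configuration $H$ by $H\cap[t_l]$.
2. *Sort.* Order the pool by room and cut it into consecutive slots of weight one, splitting a configuration's weight where needed.
3. *Round.* Apply Lemma 4.4 with $t=\min\{n,t_l\}$, $h=1+\ln t_l$ and $Y=Y_l$. Call the resulting vector $z^l$.
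4. *Close.* Every slot with a single entry becomes a bin of *level* $l$. The mixed slots form the new pool.

Finally, turn every entry of every remaining slot into a bin of level $l_0$. Set $\beta_i=0$ for $i\in[t_{l_0}]$.

By Lemma 4.4(a) and induction, the pool starts stage $l$ with weight and support size at most $2^l$. So Step 2 creates at most $2^{l+1}$ entries, as Step 3 requires. It also follows that:

- $\beta_i\le2^l$ for $t_l<i\le t_{l+1}$;
- at most $2^{l+1}$ bins have level $l$;
- there are at most $N+2^{l_0}$ bins in all.

Sorting has one further consequence:

> $(*)$ For every $s\ge0$, Step 3 changes the total weight of entries with room greater than $s$ by at most one, and does not decrease its integer part.

Indeed, suppose that $m$ slots have only entries with room greater than $s$. At most one other slot has such an entry. So the weight lies in $[m,m+1)$ before Step 3 and in $[m,m+1]$ after it.

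We must still pack the postponed amounts $\beta_i$. The next lemma is the cut condition for doing so. Write $l(B)$ for the level of bin $B$.

**Lemma 4.5.** *For every $Q\subseteq[n]$, the bins produced above satisfy*
$$\sum_B\min\{\rho(B),\ d(Q\setminus[t_{l(B)}])\}\ \ge\ \sum_{i\in Q}\beta_id_i-16\min\{1,d(Q)\}.$$

*Proof.* Put $y_l=\min\{1,d(Q\setminus[t_l])\}$. These numbers do not decrease as the procedure runs. Rooms are at most one, so the cap at one does not affect $\min\{\rho,y_l\}$.

During stage $l$, after Step 1, define
$$\text{need}=\sum_{i\in Q\setminus[t_l]}\beta_id_i,\qquad \text{space}=\sum_{B\text{ closed}}\min\{\rho(B),y_{l(B)}\}+F(y_l),$$
where $F$ is the weighted sum over the current pool or slots. The *deficit* is need minus space. It starts at $0$, and we show that it ends at most $16y_{l_0}$.

Steps 2 and 4 do not change the deficit, and the final conversion of entries to bins does not increase it.

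Step 1 does not increase it either. Suppose that $H$ loses the set $R$. Then its room grows by at least $d(R\cap Q)$. Also, $d(Q\setminus[t_l])$ exceeds $d(Q\setminus[t_{l+1}])$ by at least $d(R\cap Q)$. So the minimum of the two grows by at least this amount. The weighted sum of $d(R\cap Q)$ over the pool is exactly the increase in need.

Now consider Step 3. Let $G_l(y)$ be the decrease of $F(y)$ in this step, so that the deficit changes by $G_l(y_l)$. The value $F(y)$ is the integral over $s\in[0,y]$ of the weight of entries with room greater than $s$. By $(*)$, the function $G_l$ is therefore 1-Lipschitz. It vanishes on $Y_l\cup\{0\}$. In particular, stages with $y_l=0$ do not increase the deficit.

Fix $u\in\{1,\frac12,\frac14,\dots\}$ and consider the stages with $u/2<y_l\le u$. Divide them into three groups.

- **Group 1:** $u$ is critical for some $j$ with $l_0\le j\le l$.
- **Group 2:** the stage is not in Group 1, and $\delta_l\le u$.
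- **Group 3:** the stage is not in Group 1, and $\delta_l>u$.

By monotonicity, each group consists of consecutive stages.

In a stage of Group 1, the number $y_l$ is within $u/l^2$ of $Y_l$. These stages therefore add at most $\sum_{l\ge10}u/l^2\le u$ to the deficit.

Let $l_1\ge\dots\ge l_2$ be the stages of Group 2, or those of Group 3. Consider the period from just before Step 3 of stage $l_1$ to the end of stage $l_2$. Let $T(s)$ be the current pool or slot weight with room greater than $s$, plus the number of bins with room greater than $s$ closed so far in this period.

Truncation can only increase $T(s)$, and sorting and closing preserve it. Together with $(*)$, this shows that $\lfloor T(s)\rfloor$ never decreases. So $T(s)$ falls by at most one *over the whole period*. Integrating over $s\in[0,y_{l_1}]$ and using $y_l\ge y_{l_1}$, we see that the space falls by at most $y_{l_1}\le u$.

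In the same period, the need grows by the sum of $\beta_id_i$ over the items $i\in Q$ with $t_{l_2}<i\le t_{l_1}$.

- In Group 2, $u$ is not critical for $l$, so $16^lW\delta_l\le u$. The growth is at most
$$\sum_{l=l_2}^{l_1-1}2^l\,t_{l+1}\,\delta_l\le4u\sum_{l\ge10}2^{-l}\le u.$$
- In Group 3, such an item would have $d_i\ge\delta_{l_1}>u\ge y_{l_2}\ge d_i$, which is impossible. So the need does not grow.

The three groups together add at most $4u$ to the deficit. Only values $u<2y_{l_0}$ occur, and their sum is at most $4y_{l_0}$. The lemma follows. ∎

We can now prove the main theorem.

**Theorem 4.1.** *For every electricity division instance and every integer $k\ge1$,*
$$\frac kr\le OPT(D_k)\le\frac kr+O\big(\log^2(V+2)\big).$$
*Consequently, there is an absolute constant $c$ such that*
$$\frac{k}{OPT(D_k)}\ge\Big(1-\frac ck\Big)r.$$

*Proof.* The lower bound was noted in Section 3.2. For the upper bound, pad an optimal fractional $k$-cover with the empty configuration to weight $N=\lceil k/r\rceil$. Run the procedure, and add 16 empty bins.

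**Packing the postponed amounts.** Form a network with the following arcs:

- from the source to each item $i$, with capacity $\beta_id_i$;
- from item $i$ to each bin $B$ with $i>t_{l(B)}$, and to each added bin, with capacity $d_i$;
- from each bin to the sink, with capacity equal to its room.

Among cuts whose source side contains exactly the item set $Q$, the least capacity is
$$\sum_{i\notin Q}\beta_id_i+\sum_B\min\{\rho(B),d(Q\setminus[t_{l(B)}])\}+16\min\{1,d(Q)\}.$$
By Lemma 4.5, this is at least $\sum_i\beta_id_i$. So some flow saturates all source arcs.

When a flow $\varphi$ runs from $i$ to a bin, add the fraction $\varphi/d_i$ of item $i$ to that bin. A bin of level $l$ previously had no item outside $[t_l]$, so every bin becomes a fractional bin.

**Prefix counts.** During the procedure, consider the sum of three quantities: the $p$-th prefix count of the closed bins, the weighted $p$-th prefix count of the pool, and the amounts $\beta_i$ with $i\le p$ recorded so far. This sum starts at $kp$ or more. Only Step 3 can lower it, and by at most $z^l([p])$. Thus our fractional bins satisfy
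$$\sum_f f([p])\ge kp-\sum_lz^l([p]).$$

Apply Lemma 4.2(a) to each fractional bin. A bin of level $l$ is integral on $[t_l]$. It loses nothing at prefixes $p\le t_l$, and less than $1\le p/t_l$ at the others. The total loss at prefix $p$ is therefore at most
$$16+\sum_{l\ge10}2^{l+1}p/t_l\le16+p/W.$$
So the resulting configurations have prefix counts at least $kp-z([p])$, where
$$z=\sum_lz^l+\tfrac1W(1,\dots,1)+(16,0,\dots,0).$$

**Total cost.** The last two terms of $z$ cost at most 33. In stage $l$ we have $h=O(l+\log W)$.

- The stages with $l\le4\log W$ cost $O(\log^2W)$ together, by the first bound in Lemma 4.4(c).
- For $l>4\log W$, the second bound gives $\operatorname{cost}(z^l)=O(l^{3/2}2^{-l/4})$. These costs sum to $O(1)$.

Hence $\operatorname{cost}(z)=O(\log^2W)$. Add the configurations of Lemma 4.2(b) and apply Lemma 4.1. We obtain
$$OPT(D_k)\le N+2^{l_0}+16+2\lceil\operatorname{cost}(z)\rceil=N+O(\log^2W).$$

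For the last assertion, put $g=OPT(D_k)-k/r$. Then
$$\frac{k}{OPT(D_k)}=\frac{r}{1+rg/k}\ge\Big(1-\frac{rg}k\Big)r.$$
Since $r\le\min\{1,1/V\}$ and $g=O(\log^2(V+2))$, we have $rg=O(1)$. ∎

### 4.2 Lower bound

For each instance, consider the least $k$ with $k/OPT(D_k)\ge(1-\varepsilon)r$. Let $K(n,\varepsilon)$ be its maximum over instances with $n$ households. In this notation, [2] proves $n-1\le K(n,0)\le a(n)$.

The instance below uses doubling demands, in the spirit of Isbell's weighted majority games [10].

**Theorem 4.2.** *For $n\ge1$ and $0<\varepsilon<1/2$,*
$$\min\Big\{2^{\lfloor(n-1)/2\rfloor},\ \frac1{4\varepsilon}\Big\}\le K(n,\varepsilon)\le\Big\lceil\frac c\varepsilon\Big\rceil.$$
*In particular, $K(n,\varepsilon)=\Theta(1/\varepsilon)$ for $n\ge2\log(1/\varepsilon)$, and $K(n,0)\ge2^{\lfloor(n-1)/2\rfloor}$.*

*Proof.* The upper bound follows from Theorem 4.1. For the lower bound, let $m\ge0$ be the largest integer with $2m+1\le n$ and $2^{m+1}\varepsilon<1$. Then $2^m$ is at least the stated minimum.

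Take $S=2^m$. For each $j=0,\dots,m-1$, create a pair of households of demand $2^j$. The other $n-2m$ households form a group of total demand $1$. The overall demand is $2^{m+1}-1$, so $r\le r_0:=2^m/(2^{m+1}-1)$.

Consider the following schedule.

- For time $r_0$, connect the group and one member of every pair.
- For each $j$, for time $r_02^{-j-1}$, connect both members of pair $j$ and one member of every higher pair.

Whenever one member of a pair is required, the two members share the time equally. Each connected set has demand exactly $S$, and the times sum to $r_0(2-2^{-m})=1$. A member of pair $j$ is connected for time
$$r_02^{-j-1}+\tfrac12r_0(2-2^{-j})=r_0.$$
Hence $r=r_0$.

Now $(1-\varepsilon)r>(1-2^{-m-1})r=1/2$. So any $k$ that attains $(1-\varepsilon)r$ satisfies
$$2k-1\ge OPT(D_k)\ge k/r=2k-k2^{-m}.$$
This forces $k\ge2^m$. The bound on $K(n,0)$ follows by taking $\varepsilon$ small. ∎

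## 5 Fast Approximation Algorithms

### 5.1 Upper bound for $FFk$

The algorithm $FFk$ makes $k$ *passes* over the list $D$, in its given order. It puts each copy into the first bin that has enough room and holds no other copy of the same item, opening a new bin if necessary. For fixed $k$, the ratio $R_k$ is the upper limit of $FFk(D_k)/OPT(D_k)$ as $OPT(D_k)\to\infty$.

**Theorem 5.1.** *For every instance and every $k\ge1$,*
$$FFk(D_k)\le\Big(\frac43+O(k^{-1/2})\Big)OPT(D_k)+O(k^{3/2}).$$

*Proof.* We bound the early passes by volume. For each later pass we choose a separate weight function, and the errors cancel when we sum over the passes.

A *bin of pass $j$* is one opened in that pass; let $N_j$ be their number. The *lag* of a copy is its pass minus the pass of its bin. Copies of lag zero are the bin's *own* copies.

Own copies are packed into the bins of their pass by ordinary First-Fit, since no conflicts arise among them. So at most one bin of each pass has own load at most $1/2$, and
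$$N_j\le2V+1\le2/r+1.\tag{3}$$
Call an item *big* if its size exceeds $1/4$. By (1), there are at most $3/r$ big items. Put $M=\lceil\sqrt k\rceil$.

**Early passes.** Let $b$ be the last pass one of whose bins receives a non-big copy of lag at most $M$. Put $b=0$ if there is none. That copy is placed no later than pass $b+M$. At that moment, every bin of a pass before $b$ either holds another copy of the item or has load greater than $3/4$. Hence
$$\sum_{j<b}N_j\le\frac{4(b+M)}{3r}+k.\tag{4}$$

**A later pass.** Choose $m\in[M]$ such that at most $3k/(Mr)$ big copies have lag exactly $m$. Define:

- $E_j$, the number of big copies of pass $j$ with positive lag;
- $A_j$, the number of big copies of pass $j+m$ with lag at least $m$;
- $B_j$, the number of big copies with lag in $[m]$ that lie in bins of pass $j$.

We claim that, for $b<j\le k-m$,
$$N_j\le\frac4{3r}+\frac{A_j+B_j-E_j}3+m+2.\tag{5}$$

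Look at the bins of pass $j$ at the end of pass $j+m$. Since $j>b$, they hold only big copies. Discard a bin whose only own copy has size at most $1/2$. Also discard a bin with exactly two own copies, both of size at most $1/3$. By the First-Fit rule, there is at most one bin of each kind. The remaining bins have room less than $1/2$.

Let $\tau$ be the maximum of $1/4$ and the $(m+1)$-st largest room among these bins. If at most $m$ bins remain, put $\tau=1/4$. Discard the at most $m$ bins with room greater than $\tau$.

Suppose that a big item has size at most $\tau$. Then $m+1$ bins of pass $j$ have room for it throughout pass $j+m$, and at most $m$ of them hold an earlier copy of it. Its copy in pass $j+m$ therefore has lag at least $m$. So at most $A_j$ big items have size at most $\tau$.

**Weights.** Put $w(x)=0$ for $x\le1/4$, and $w(x)=1$ for $x\ge1-\tau$. For the other sizes:

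- if $\tau<1/3$, let $w(x)$ be $\frac13+\frac{x-\tau}{3-9\tau}$, clipped to the interval $[\frac13,\frac23]$;
- if $\tau\ge1/3$, let $w(x)=\frac13$ for $x\le\frac13$, and $w(x)=\frac23$ otherwise.

Obtain $w'\ge0$ from $w$ by subtracting $1/3$ on the sizes in $(1/4,\tau]$.

Every configuration has $w'$-weight at most $4/3$. If it contains an item of size at least $1-\tau$, then it contains at most one other big item, and that item has $w'$-weight at most $1/3$. Otherwise each item weighs at most $2/3$, so we need only consider three items of positive $w'$-weight. In that case $\tau<1/3$ and all three sizes exceed $\tau$. Their weight is at most $1+\frac{1-3\tau}{3-9\tau}=\frac43$.

By (1), the total $w$-weight of $D$ is at most $4/(3r)+A_j/3$. Every big copy has $w$-weight at least $1/3$. So the own copies of pass $j$ have $w$-weight at most
$$\frac4{3r}+\frac{A_j-E_j}3.$$

In each undiscarded bin, the own copies have $w$-weight at least $2/3$. Indeed, there are either at least two of them, or a single one of size greater than $1/2\ge1-2\tau$.

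If the bin holds no other copy, its own load is at least $1-\tau$, and its weight is at least $1$. This is immediate for one copy, for three copies, and for two copies of which one weighs at least $2/3$. In the remaining case $\tau<1/3$, because one of the two sizes exceeds $1/3$. Both weights are then at least their unclipped values, so their sum is at least $\frac23+\frac{1-3\tau}{3-9\tau}=1$.

At most $B_j$ bins hold another copy, and each of them falls short of weight $1$ by at most $1/3$. This proves (5).

**Summing over the passes.** The sum of $A_j+B_j$ over $b<j\le k-m$ counts only big copies of positive lag from passes after $b$. It counts each at most once, except that copies of lag exactly $m$ may be counted twice. Since $E_j\le3/r$,
$$\sum_{b<j\le k-m}(A_j+B_j-E_j)\le\frac{3m}r+\frac{3k}{Mr}.$$
Combine this with (4) and (5), and use (3) for pass $b$ and the last $m$ passes. We get
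$$FFk(D_k)\le\frac1r\Big(\frac{4k}3+O\Big(M+\frac kM\Big)\Big)+O(kM).$$
The theorem follows from $k/r\le OPT(D_k)$. ∎

### 5.2 Approximation ratio lower bound

**Proposition 5.1.** *For every $k\ge1$, $R_k\ge\max\{4/3,\ 5/4+1/(3k)\}$.*

*Proof.* Let $p$ be a positive multiple of 12.

For the first bound, take $S=15p$. List $p$ items of size $4p$, followed by the pairs $5p+i,\ 6p+1-i$ for $i=1,\dots,p$. The first pass forms $p/3$ triples with free space $3p$, and $p$ pairs with free space $4p-1$. No further item fits into these bins, so $FFk(D_k)=4kp/3$.

The triples $\{4p,\,5p+i,\,6p-i\}$ for $1\le i<p$ are feasible, and the three remaining items fit into two bins. Hence $OPT(D_k)\le k(p+1)$.

For the second bound, take $S=100p$. List the medium items $29p+1-i$ for $i=1,\dots,p$, then $p$ small items of size $21p$, then the large items $50p+i$ for $i=1,\dots,p$. The first pass opens $p/3+p/4+p$ bins. Only those with a large item can accept anything further.

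In each later pass, the $i$-th medium item joins the $i$-th large item of the preceding pass, leaving free space $21p-1$. The small and large items then open $p/4+p$ new bins. Thus $FFk(D_k)=p/3+5kp/4$.

The triples $\{21p,\,50p+i,\,29p-i\}$ for $1\le i<p$, with two more bins, again give $OPT(D_k)\le k(p+1)$. Let $p\to\infty$ in both constructions. ∎

## 6 Polynomial-time Additive Approximation

In this section, operations on real numbers are counted at unit cost, as in the running time of Lemma 4.3.

**Theorem 6.1.** *Given rational demands and supply, and an integer $k\ge1$, one can find a $k$-times packing with at most*
$$\frac kr+O\big(\log^2(V+2)\big)\ \le\ OPT(D_k)+O\big(\log^2(OPT(D)+2)\big)$$
*bins, in time polynomial in $k$ and the input size.*

*Proof.* By [4, Lemma 3.1], the configuration LP for bin packing with a partition matroid can be solved within a factor $1+\eta$ in time polynomial in the input size and $1/\eta$. Apply this to the $kn$ copies, allowing at most one copy of each item per bin.

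Forgetting which copy is used turns an LP solution into a fractional $k$-cover. Conversely, removing surplus coverage and choosing copies uniformly turns a fractional $k$-cover into an LP solution. So the LP has value $k/r\le kn$. Taking $\eta=1/(20kn)$ gives a fractional $k$-cover of polynomial support and weight at most $k/r+1$.

Pad this cover to integer weight and follow the proof of Theorem 4.1. There are logarithmically many stages, each with at most 24 calls to Lemma 4.3. They are followed by one maximum-flow computation, the constructions of Lemma 4.2, and at most $kn$ exchanges from Lemma 4.1. Finally, $V\le OPT(D)$ and $k/r\le OPT(D_k)$. ∎

## 7 Conclusion and Future Directions

Exact egalitarian optimality can require $k$ exponential in the number of households. A relative loss of $\varepsilon$ requires only $k=O(1/\varepsilon)$ for any number of households, and this order is optimal. We have not optimized the absolute constant, and the one given by the proof is large.

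Several questions remain open.

1. What is the best constant $c$ in Theorem 4.1?
2. Can the additive term be lowered to $O(\log(V+2))$ for all $k$, matching [9] at $k=1$?
3. Does a similar bound hold when households need different numbers of turns, as in the egalitarian allocation of watts in [2]? Our proof uses equal multiplicities in Lemma 4.1.
4. What is $R_k$ for fixed $k\ge2$?
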